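# Data-Independent Feature Maps for All Isotropic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods are made scalable by replacing the kernel with an inner product of short feature vectors. Features fitted to the data, as in the Nyström method, can be nearly as few as the statistical dimension $s$ of the kernel matrix, whatever the kernel. It has been open whether efficiently computable features chosen without seeing the data can do the same. We study this question for every continuous isotropic positive definite kernel on $\mathbb R^d$, including kernels with compact support or negative values.

We construct one fixed map with $\tilde O(sd)$ features that spectrally approximates the regularized kernel matrices of *all* data sets of statistical dimension at most $s$ simultaneously, and we prove that this number is optimal. For a single data set, $\tilde O(s)$ features suffice, at cost $\tilde O(sd)$ per point. The radius of the data enters only through its logarithm. With $n$ points and ridge parameter $\lambda$, the costs carry an extra factor that is $(n/\lambda)^{O(1/d)}$ for $\lambda\le1$. This factor is polylogarithmic once $d$ is logarithmic, and it is absent in every dimension for the standard parametric families. On the line, a factor $(n/\lambda)^{1-o(1)}$ is unavoidable.

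## 1 Introduction

The term *random features* goes back to Rahimi and Recht (2007), who replaced a positive definite kernel with the inner product of two vectors $z(x),z(y)\in\mathbb R^m$. Regression, principal component analysis and Gaussian process inference then become linear problems in dimension $m$. The quality of the replacement is commonly measured by

$$
(1-\epsilon)(K+\lambda I)\preceq \tilde K+\lambda I\preceq(1+\epsilon)(K+\lambda I), \tag{1}
$$

where $K$ is the kernel matrix of the data and $\tilde K$ is the Gram matrix of their features (Avron et al., 2017). The benchmark for $m$ is the *statistical dimension* $s_\lambda(K)=\operatorname{tr}[K(K+\lambda I)^{-1}]$.

### 1.1 Properties of Interest

**Obliviousness.** The Nyström method attains the benchmark, up to logarithms, for every kernel (Musco and Musco, 2017), but it has to inspect the data. An *oblivious* map is drawn beforehand, so it can be applied to a stream or shared between machines.

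**Generality.** Scale mixtures of Gaussian kernels are positive and globally supported. Many isotropic kernels in use lie outside this class. Wendland and spherical kernels have compact support, while band-limited, Bessel and other hole effect kernels change sign.

**Uniformity.** The usual guarantee concerns one data set, chosen independently of the map. It says nothing about Bayesian optimization or active learning, where the features are used to select the data. These settings call for a map that is valid for all data sets at once.

### 1.2 Challenges and Contribution

Whether oblivious maps can match the Nyström method was asked by Avron et al. (2017) and Ahle et al. (2020). Erdélyi et al. (2020) describe it as a central open question in kernel approximation. The difficulty is computational: independent sample paths of a Gaussian process would be ideal features, but they have no short description.

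Random Fourier features and weighted binning give (1) with about $n/\lambda$ repetitions (Avron et al., 2017; Kapralov et al., 2020). Ahle et al. (2020) settled the polynomial kernel and obtained a bound for the Gaussian kernel that is polynomial in the radius of the data. The bounds of Han et al. (2022) for Gaussian kernels also grow with the radius. Erdélyi et al. (2020) removed the radius for the Gaussian and Cauchy kernels on the line. Uniform guarantees are known with exponentially many features in $d$ (Mutný and Krause, 2018), for well-separated points (Gribonval et al., 2021), and for pairwise distances on a fixed manifold (Dutta and Dutta, 2026).

We answer the question positively for every isotropic kernel once the dimension is logarithmic in the other parameters, and for kernels with a stable spectrum in every dimension. We answer it negatively for general kernels on the line. We also determine the price of uniformity, which is a factor $d$ in the number of features, up to logarithms.

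The construction uses exponentially many Fourier frequencies without listing them. They form an exact cubature rule on the sphere, chosen so that the norm of the last coordinates of a frequency takes only polynomially many values. A random linear combination of all the corresponding waves can then be evaluated one coordinate at a time.

### 1.3 How to Read this Paper

Table 1 summarizes the results and their predecessors. Section 2 fixes the setting and Section 3 states the two main theorems. Section 4 specializes them to parametric families, and Section 5 gives lower bounds. Section 6 draws consequences for learning, and Section 7 lists what remains open. Appendices A and B develop the tools, and Appendix C contains the proofs.

## 2 Background

### 2.1 Notation

- $C$ and $c$ are positive absolute constants that may change from line to line.
- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\mathsf i$ the imaginary unit.
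- $\pm A\preceq M$ means $-M\preceq A\preceq M$.
- $J_\nu$ is the Bessel function of the first kind.
- $\tilde O$ hides powers of $1/\epsilon$ and of the logarithmic parameters $L$ and $B$ defined below.

### 2.2 Spectral Representation of Isotropic Kernels

Let $\Phi_d$ be the class of continuous functions $\phi$ with $\phi(0)=1$ such that $\phi(|x-y|)$ is positive definite on $\mathbb R^d$. By Schoenberg (1938), these are exactly the functions

$$
\phi(r)=\int_{[0,\infty)}\mathcal J_d(tr)\,\mu(dt),\qquad \mathcal J_d(r)=\mathbb E\cos(r\omega_1)=\Gamma(\tfrac d2)(2/r)^{d/2-1}J_{d/2-1}(r),
$$

where $\omega$ is uniform on the unit sphere and $\mu$ is a probability measure, called the *Schoenberg measure*. Landau (2000) proved that $|J_\nu(r)|\le r^{-1/3}$ for $\nu\ge0$. Since $\Gamma(x)\le x^{x-1}$ for $x\ge1$, this gives

$$
|\mathcal J_d(r)|\le (d/r)^{d/2-2/3}\le(d/r)^{d/6},\qquad r\ge d\ge2. \tag{2}
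$$

### 2.3 Data Sets and Embeddings

Fix integers $n\ge s\ge1$, a ridge parameter $\lambda>0$, and $\epsilon,\delta\in(0,\frac12]$. With $L_0$ a large absolute constant, put

$$
L=\Big\lceil L_0+\log\frac{n}{\epsilon\delta\min\{\lambda,1\}}\Big\rceil,\qquad \theta=e^{-20L}.
$$

Let $B\ge L$ satisfy $\mu((e^B,\infty))\le\theta$, and let $\mathcal D$ be the ball of radius $e^B$ centered at the origin. For a fixed kernel whose Schoenberg measure has a moment of positive order, data of radius $r\ge1$ need only $B=O(L+\log r)$.

A data set is *admissible* if it consists of at most $n$ points of $\mathcal D$, repetitions allowed, and $s_\lambda(K)\le s$. A map $z$ *embeds* the data set if (1) holds. The *cost* of a map is the larger of the number of stored values and the number of operations in one evaluation. Arithmetic operations and elementary functions count as one operation.

We use three standard properties of $s_\lambda$. It is monotone in the positive semidefinite order. It is at most the sum of its values on the diagonal blocks. Finally, $s_\lambda(aK+tI)\le a\,s_\lambda(K)+nt/\lambda$ for $a\ge1$ and $t\ge0$.

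### 2.4 Stable Spectra

Let $\mu_v$ be the image of $\mu$ under $t\mapsto vt$. For $\rho\in(0,\frac12]$, we call $\phi$ *$\rho$-stable* if, whenever $|v-1|\le\rho$,

$$
|\mu_v-\mu|\le\tfrac\epsilon4\,\mu+\pi_v
$$

for some positive measure $\pi_v$ of mass at most $\theta$. The *overhead* $\Lambda$ is either of the following numbers:

- **(G)** $\Lambda=e^{L/d}$, available for every $\phi\in\Phi_d$ when $d\ge2$;
- **(S)** $\Lambda=1/\rho$, available for every $\rho$-stable $\phi\in\Phi_d$ when $d\ge1$.

## 3 Feature Maps for the Class $\Phi_d$

### 3.1 Establishing the Maps

**Theorem 1** (One map for all data sets). *Let $\phi\in\Phi_d$ have overhead $\Lambda$. There is a random map $z:\mathcal D\to\mathbb R^m$ with*

$$
m\le C\epsilon^{-2}sdB\qquad\text{and cost at most}\qquad (sdB\Lambda/\epsilon)^C
$$

*that, with probability at least $1-\delta$, embeds all admissible data sets simultaneously.* ■

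**Theorem 2** (One data set). *Let $\phi\in\Phi_d$ have overhead $\Lambda$. There is a random map $z:\mathcal D\to\mathbb R^m$, drawn independently of the data, with*

$$
m\le C\epsilon^{-2}sL^2\qquad\text{and cost at most}\qquad m\,(d+\Lambda^C)\,B^C
$$

*that embeds any fixed admissible data set with probability at least $1-\delta$.* ■

The constants do not depend on the kernel. If $d\ge L/\log L$, then (G) gives $\Lambda\le L$. In that range, Theorem 2 matches the Nyström method in size and in cost, up to logarithms, for every isotropic kernel.

**Table 1.** Guarantees of the form (1), for fixed $\epsilon$ and up to logarithms. The data have radius $r$.

| Reference | Kernels | Features | Cost per point | Valid for |
|---|---|---|---|---|
| Musco and Musco (2017) | all | $s$ | $sd+s^2$ | the data it is fitted to |
| Avron et al. (2017) | stationary | $n/\lambda$ | $dn/\lambda$ | one data set |
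| Ahle et al. (2020) | Gaussian | $s\,\mathrm{poly}(r)$ | $(s+d)\,\mathrm{poly}(r)$ | one data set |
| Erdélyi et al. (2020) | Gaussian, Cauchy; $d=1$ | $s$ | $s^{3.5}$ | one data set |
| Theorem 2 | $\Phi_d$ | $s$ | $s(d+\Lambda^C)$ | one data set |
| Theorem 1 | $\Phi_d$ | $sd$ | $(sd\Lambda)^C$ | all data sets |

### 3.2 Properties

**Ambient versus actual complexity.** The parameter $s$ refers to the data set at hand. Data filling the ball $\mathcal D$ may have a far larger statistical dimension, so Theorem 1 cannot be obtained by approximating the kernel on the whole domain.

**Set-up.** Drawing either map requires polynomially many moments of $\mu$ on $O(B)$ dyadic intervals, and the solution of rational linear programs of polynomial size. This step does not involve the data and is not included in the cost.

**Small radius.** For the Gaussian kernel on data of polylogarithmic radius, the map of Ahle et al. (2020) remains faster than that of Theorem 2.

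## 4 Special Cases through Stable Spectra

In low dimension, the overhead (G) is a power of $e^L$. The next two results remove it for the usual families.

**Proposition 1** (Gaussian scale mixtures). *Every scale mixture of Gaussian kernels on $\mathbb R^d$ is $\rho$-stable with $\rho=c\epsilon/(d+L)$. It therefore has overhead $\Lambda\le CL/\epsilon$ in every dimension.* ■

This covers the Gaussian, Matérn, Cauchy and powered exponential kernels.

**Proposition 2** (Power-law spectra). *Suppose that $\mu$ has density $t^aF(t)$, where $a>-1$, the function $F$ is positive and Lipschitz on $[0,\infty)$, and $F(t)=At^{-b}(1+O(t^{-\nu}))$ at infinity, with $A,\nu>0$. Then $\phi$ is $\rho$-stable with $1/\rho\le C_\phi\epsilon^{-C_\phi}$, where $C_\phi$ depends only on the kernel.* ■

An example is the compactly supported generalized hypergeometric class, which contains generalized Wendland kernels and their hole effect versions. By Emery et al. (2025, Theorem 2), its Schoenberg density for unit support is proportional to $t^{d-1+2k}F(t)$, where $F(t)={}_1F_2(\alpha;\beta,\gamma;-t^2/4)$ and $k\ge0$ is an integer. Assume

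$$
\alpha>\tfrac d2+k,\qquad 2(\beta-\alpha)(\gamma-\alpha)\ge\alpha,\qquad 2(\beta+\gamma)>6\alpha+1 .
$$

Then $F>0$ (Cho et al., 2020, Theorem 4.2). The required expansion holds with $b=2\alpha$ and $\nu=\min\{2,\beta+\gamma-3\alpha-\frac12\}$ (Olver et al., 2010, §16.11). Finally, $F$ is bounded and of exponential type, so it is Lipschitz by Bernstein's inequality.

## 5 Lower Bounds

**Theorem 3** (The price of uniformity). *Let $s\ge2$, $\epsilon\le1/10$ and $\lambda\le n/(20s)$. Suppose that $|\phi(r)|\le1/(10s)$ for $r\ge r_0$, and that $e^B\ge(sr_0)^2$. Every map $\mathcal D\to\mathbb R^m$ that embeds all admissible data sets has $m\ge c\,sdB$.* ■

Under these conditions and for fixed $\epsilon$, the number of features in Theorem 1 is optimal up to a constant factor, even among maps of unlimited cost.

**Theorem 4** (The line). *Let $d=1$, $\epsilon=1/4$ and $\delta=1/10$. There is a sequence of parameters with $n/\lambda\to\infty$, $s=(n/\lambda)^{o(1)}$ and $B=O(L^2)$ for which the following holds. Assign to each $\phi\in\Phi_1$ with $\mu((e^B,\infty))=0$ a random string of fixed length, from which a program independent of $\phi$ evaluates a feature map. If each admissible data set is embedded with probability at least $1-\delta$, then the strings have at least $(n/\lambda)^{1-o(1)}$ bits.* ■

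A kernel on the line is also a stationary kernel on $\mathbb R^d$ that depends on one coordinate. Hence isotropy cannot be weakened to stationarity in Theorems 1 and 2, however large $d$ is, when the stored values have polynomially many digits.

## 6 Consequences for Learning

1. **Adaptive Gaussian process regression.** Let $v(x)$ be the posterior variance at $x$, given observations with noise variance $\lambda$ at a finite design. Let $\tilde v(x)$ be the same quantity for the kernel $\langle z(x),z(y)\rangle$. Underestimating $v$ suppresses exploration, which Calandriello et al. (2019) prevent by repeatedly refitting a Nyström map. The map of Theorem 1 needs no refitting.

   **Proposition 3.** *Let $\lambda\le n$, and let $z$ embed all data sets that are admissible for the parameters $(3n,s+1)$. For every design admissible for $(n,s)$, however it was chosen, and every $x\in\mathcal D$, one has $|\tilde v(x)-v(x)|\le2\epsilon\,v(x)$.* ■

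2. **Ridge regression in one pass.** Inequality (1) yields the preconditioning and risk guarantees of Avron et al. (2017). When $\Lambda=\tilde O(1)$, Theorem 2 computes the features of $n$ points in time $\tilde O(nsd)$, and the normal equations can be accumulated in one pass.

3. **Sketches of discrete measures.** Let $P$ and $Q$ be probability measures on $\mathcal D$ with at most $s$ atoms in total. By Theorem 1, $|\int z\,d(P-Q)|^2$ equals their squared maximum mean discrepancy up to relative error $\epsilon$ and additive error $2\epsilon\lambda$, for all such pairs at once. This takes $\tilde O(sd)$ features and no separation between atoms. The related guarantee of Gribonval et al. (2021) uses $\tilde O(s^2d)$ weighted Fourier features and assumes separation.

## 7 Concluding Remarks

For isotropic kernels in high dimension, looking at the data saves only logarithmic factors over the Nyström benchmark, and serving all data sets at once costs a further factor $d$.

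Three limitations remain. In a fixed dimension $d\ge2$, we do not know whether the overhead (G) is necessary for kernels that are not stable, such as $\mathcal J_d$ itself. The cost in Theorem 1 is polynomial in $s$ rather than nearly linear. The exponents denoted by $C$ are large, so the constructions are not yet practical.

## Appendix A. A Tensor Train Construction

Define a taper parameter $\sigma$ and a range $R$ as follows.

- In case (G), $\sigma=0$ and $R=4d^2(4/\theta)^{24/d}$.
- In case (S), $\sigma=\rho/(\sqrt d+\sqrt{2\log(1/\theta)})$ and $R=\sigma^{-1}\sqrt{2\log(4/\theta)}$.

With $Z$ a standard Gaussian vector independent of $\omega$, put

$$
\Omega(r)=\mathcal J_d(r)\,e^{-\sigma^2r^2/2}=\mathbb E\cos\big(r(\omega_1+\sigma Z_1)\big).
$$

In both cases $\Omega$ is 2-Lipschitz, $R\le(dL\Lambda)^C$, and $|\Omega(r)|\le\theta/4$ for $r\ge R$. In case (G), the last bound follows from (2).

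**Lemma 1** (Finitely many radii). *There is a convex combination $\phi'(r)=\sum_jw_j\Omega(t_jr)$, with at most $B(dL\Lambda)^C$ terms and all $t_j\le e^B$, whose kernel matrix $K'$ at any $n$ or fewer points of $\mathcal D$ satisfies*

$$
\pm(K'-K)\preceq\tfrac\epsilon4K+Cn\theta I. \tag{3}
$$

*Proof.* Let $\phi_\sigma(r)=\int\Omega(tr)\,\mu(dt)$. In case (G), this is $\phi$. In case (S), rotation invariance of $\omega+\sigma Z$ gives $\phi_\sigma(r)=\mathbb E\phi(Vr)$ with $V=|\omega+\sigma Z|$. Moreover, $|V-1|\le\sigma|Z|\le\rho$ except with probability $\theta$. For a coefficient vector $u$, the quadratic form of $\phi(v\,\cdot)$ is $\int g\,d\mu_v$, where

$$
g(t)=\mathbb E\Big|\sum_au_ae^{\mathsf it\langle\omega,x_a\rangle}\Big|^2\in[0,n|u|^2].
$$

Stability therefore gives (3) for $\phi_\sigma$. It remains to approximate $\phi_\sigma$ within $C\theta$ on $[0,2e^B]$.

Move the mass of $\mu$ outside $[\theta e^{-B},e^B]$ to the nearest endpoint. This changes $\phi_\sigma$ by at most $6\theta$ on $[0,2e^B]$. Split the resulting measure among $O(B)$ intervals $[T,2T]$ with $2T\le e^B$. Replace each piece with its Gauss rule, which has at most $j=\lceil120R^2\rceil+30L$ nodes in the interval and the same moments up to order $2j-1$.

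If $r\ge R/T$, then $|\Omega(tr)|\le\theta$ throughout the interval. If $r<R/T$, we use $\mathbb E(\omega_1+\sigma Z_1)^{2j}\le(8j)^j$. The function $t\mapsto\Omega(tr)$ then differs from its Taylor polynomial of degree $2j-1$ by at most

$$
\frac{(2R)^{2j}(8j)^j}{(2j)!}\le\Big(\frac{60R^2}{j}\Big)^j\le\theta .
$$

In both cases, the error is at most $2\theta$ times the mass of the piece. ■

The next lemma obtains positive weights by duality, as in Mhaskar et al. (2001). What matters later is that the nodes form a geometric progression.

**Lemma 2** (Geometric quadrature). *Let $k\ge1$, $N=2k+d$ and $h=1/(100N^2)$. Let $\vartheta$ have density proportional to $\sin^j\vartheta$ on $[0,\pi/2]$, with $0\le j\le d$ an integer. There is a random integer $g\in[0,h^{-2}]$ such that $(1-h)^{2g}$ and $\sin^2\vartheta$ have the same moments up to order $k$.*

*Proof.* By Farkas' lemma, it suffices to show that $\mathbb Ep(\sin^2\vartheta)\ge0$ for every polynomial $p$ of degree at most $k$ that is nonnegative at the numbers $(1-h)^{2g}$.

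The function $U(\vartheta)=p(\sin^2\vartheta)\sin^j\vartheta$ is a trigonometric polynomial of degree at most $N$. Both $|U|$ and $|U'|$ are invariant under $\vartheta\mapsto-\vartheta$ and $\vartheta\mapsto\pi-\vartheta$. Bernstein's inequality in $L^1$ thus gives $\int|U'|\le N\int|U|$, with integrals over $[0,\pi/2]$.

Cut $[0,\pi/2]$ into $8N$ intervals of length $\Delta=\pi/(16N)$. The sine maps each of them onto an interval of length at least $1-\cos\Delta>h$. The numbers $(1-h)^g$ leave no gap longer than $h$ in $[0,1]$, so $U\ge0$ somewhere in each of the $8N$ intervals. On each interval, the negative part $U_-$ is then bounded by the integral of $|U'|$ over that interval. Hence $\int U_-\le\Delta N\int|U|\le\frac14\int|U|$, and $\int U\ge0$. ■

A *train* (Oseledets, 2011) is a map $\Psi$ whose coordinates are indexed by strings of labels and have the form

$$
\Psi(x)_{\ell_0,\dots,\ell_d}=T_{d,\ell_d}(x)\cdots T_{0,\ell_0}(x).
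$$

The factors are complex matrices, the leftmost being a row and the rightmost a column. The train has *size* $W$ if these matrices have dimensions at most $W$, the labels have at most $W$ bits, and, for each $x$, the nonzero matrices can be listed with their labels at cost $W$.

A weighted direct sum of $H$ trains of size $W$ is a train of size $(2HW)^C$. Indeed, one can record the summand in $\ell_0$, use block diagonal matrices, and add the blocks at the end.

**Lemma 3** (A random train for $\Omega$). *For every $D\ge R$, there is a random train $\Psi$ of size $(dBD)^C$ on the ball of radius $e^{2B}$ such that $\psi(x,y)=\langle\Psi(x),\Psi(y)\rangle$ is real and*

*(a) $|\psi(x,y)-\Omega(|x-y|)|\le\theta$ for every realization, whenever $|x-y|\le D$;*

*(b) $\mathbb E|\psi(x,y)-\Omega(|x-y|)|\le\theta$ for all $x,y$.*

*Proof.* **The cubature rule.** Put $k=\lceil2D\rceil+40L$. In spherical coordinates, a uniform point of the sphere is

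$$
\omega_i=\pm\,y_1\cdots y_{i-1}\sqrt{1-y_i^2},\qquad i=1,\dots,d.
$$

Here the signs are uniform, $y_d=0$, and $y_i=\sin\vartheta_i$ for $i<d$, where $\vartheta_i$ has density proportional to $\sin^{d-1-i}$ on $[0,\pi/2]$. All these variables are independent.

As in classical product rules (Stroud, 1971), discretize each angle separately. For $i<d$, replace $y_i$ with $(1-h)^{g_i}$, where $g_i$ comes from Lemma 2. Call the resulting law $\nu$. It is symmetric and is carried by the sphere. A monomial with an odd exponent has mean zero under both laws. A monomial with even exponents and degree at most $2k$ is a product of polynomials of degree at most $k$ in the $y_i^2$. So $\nu$ integrates polynomials of degree at most $2k+1$ exactly, and its Fourier transform satisfies

$$
|\hat\nu(v)-\mathcal J_d(|v|)|\le\frac{2|v|^{2k+2}}{(2k+2)!}\le2^{1-k}\le\frac\theta4,\qquad |v|\le\frac k2. \tag{4}
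$$

**The train.** Let $O$ be a uniformly random orthogonal matrix. Site $0$ is trivial. For $1\le i<d$, the label is the pair consisting of $g_i$ and the $i$th sign. The matrix with label $(g,\pm)$ acts on basis vectors by

$$
e_\varsigma\mapsto\sqrt{\tfrac12\Pr(g_i=g)}\;\exp\Big(\pm\mathsf i\,(1-h)^\varsigma\sqrt{1-(1-h)^{2g}}\;(Ox)_i\Big)\,e_{\varsigma+g}.
$$

The state $\varsigma$ starts at $0$ and records $g_1+\dots+g_{i-1}$, so it never exceeds $dh^{-2}$. At site $d$, the label is a sign, and $e_\varsigma$ is sent to the scalar $2^{-1/2}\exp(\pm\mathsf i(1-h)^\varsigma(Ox)_d)$. The coordinate of a string of labels is then $e^{\mathsf i\langle\omega,Ox\rangle}$ times the square root of its probability. Hence $\psi(x,y)=\hat\nu(O(x-y))$.

**Case (G).** By (4), only $v=x-y$ with $|v|>k/2$ needs attention. For $\omega,\omega'$ independent with law $\nu$,

$$
\mathbb E\,\hat\nu(Ov)^2=\mathbb E\,\mathcal J_d(|v|\,|\omega-\omega'|).
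$$

If $|\omega-\omega'|>k^{-1/2}$, the argument exceeds $\sqrt R/2$, and (2) bounds the integrand by $(\theta/4)^2$. Otherwise, the nonnegative polynomial $((1+\langle\omega,\omega'\rangle)/2)^k$ is at least $1/2$. By exactness, its mean is the $k$th moment of the $\mathrm{Beta}(a,a)$ law with $a=(d-1)/2$, namely

$$
\prod_{i=0}^{k-1}\Big(1-\frac a{2a+i}\Big)\le\Big(1+\frac k{2a}\Big)^{-a}\le(d/k)^{d/4}\le(\theta/4)^6 .
$$

Thus $\mathbb E\hat\nu(Ov)^2\le2(\theta/4)^2$. Since $|\Omega(|v|)|\le\theta/4$, property (b) follows.

**Case (S).** Let $\eta^{-2}=\log(Cd/\theta)$ and $\chi(y)=(2\eta^2/\pi)^{1/4}e^{-y^2}\mathbf 1\{|y|\le1/\eta\}$. The truncation changes the sequence $(\chi(y-\eta l))_{l\in\mathbb Z}$ by $O(e^{-1/\eta^2})$ in $\ell^2$. Poisson summation then gives, uniformly in $y,y'$,

$$
\sum_{l\in\mathbb Z}\chi(y-\eta l)\,\chi(y'-\eta l)=e^{-(y-y')^2/2}+O(e^{-1/\eta^2}).
$$

At each site $i\ge1$, append an integer $l$ to the label and multiply the matrix by $\chi(\sigma x_i-\eta l)$. At most $2\eta^{-2}+1$ values of $l$ give a nonzero matrix, and they have $O(B+\log d)$ bits. The kernel $\psi$ is multiplied by a factor within $\theta/4$ of $e^{-\sigma^2|x-y|^2/2}$. For $|x-y|\le k/2$, use (4). For larger distances, the Gaussian factor is at most $\theta/4$. So the bound in (a) holds for all $x,y$. ■

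## Appendix B. Sketching, Turning Bands and Sparse Vectors

We use three published inequalities.

- **(F1)** (Tropp, 2015, Theorem 6.1.1.) Let $X_1,\dots,X_N$ be independent copies of an $n\times n$ matrix with $0\preceq X\preceq aI$ and $\|\mathbb EX\|\le2$. For $0<t\le1$, their average is within $t$ of $\mathbb EX$ in operator norm, except with probability $2n\exp(-cNt^2/a)$.
- **(F2)** (Chen et al., 2015, Theorem 1.) Let $Z_1,\dots,Z_p$ be jointly Gaussian standard vectors whose joint covariance is at most $\kappa I$. Then $\mathbb E\prod_jf(Z_j)\le(\mathbb Ef(Z_1)^\kappa)^{p/\kappa}$ for every measurable $f\ge0$.
- **(F3)** (Davidson and Szarek, 2001, Theorem II.13.) For $q\ge p$, the singular values of a standard Gaussian $q\times p$ matrix are within $\sqrt p+t$ of $\sqrt q$, except with probability $2e^{-t^2/2}$.

We compress a train one site at a time, following Ahle et al. (2020) and Rakhshan and Rabusseau (2020). Let $A_{0,\ell}\in\mathbb R^{b\times1}$ and $A_{i,\ell}\in\mathbb R^{b\times b}$, $1\le i\le d$, have uniformly random entries $\pm b^{-1/2}$. Let $A\in\mathbb R^{m\times b}$ have independent uniformly random entries $\pm m^{-1/2}$. Different sites and different matrix positions use independent randomness.

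For a given site and position, we only require the signs to be $\kappa$-wise independent as the label varies. They can be generated by a random polynomial of degree less than $\kappa$ over a binary field, at cost $(\kappa W)^C$ each. Define the linear map $\Pi$ by $\Pi e_{\ell_0,\dots,\ell_d}=AA_{d,\ell_d}\cdots A_{0,\ell_0}$. For a train of size $W$,

$$
\Pi\Psi(x)=A\Big(\sum_\ell A_{d,\ell}\otimes T_{d,\ell}(x)\Big)\cdots\Big(\sum_\ell A_{0,\ell}\otimes T_{0,\ell}(x)\Big), \tag{5}
$$

so $\Pi\Psi$ has cost $(db\kappa W)^C+Cmb$. We let $\Pi$ act on arrays $Y$ with entries in any real Euclidean space, including $\mathbb C$ and $\mathbb C^n$.

**Lemma 4** (Sketching). *Let $\kappa\ge2$. Then $\mathbb E\Pi^\top\Pi=I$, and the following hold.*

*(a) If $m=1$, $p\ge1$ is an integer, $\kappa\ge2p$ and $b\ge p(d+1)$, then $\mathbb E|\Pi Y|^{2p}\le(2ep)^p|Y|^{2p}$.*

*(b) Let $0<t\le1/10$. Consider a real subspace of arrays, of dimension at most $r$, that involves at most $\kappa$ labels at each site. Except with probability $2(d+2)9^r\exp(-ct^2\min\{m,b/d^2\})$, every $Y$ in it satisfies $\big||\Pi Y|^2-|Y|^2\big|\le3t|Y|^2$.*

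*Proof.* We may assume full independence. Ind(a), the moment has degree $2p$ in the signs of each site. In (b), only $\kappa$ labels per site matter. The map $\Pi$ is a composition of $d+2$ independent maps $V\otimes I$, where $V$ is a normalized sign matrix with $b$ rows, or $m$ rows at the last step. This gives the first identity.

Even moments of the norm of a Rademacher sum are bounded by those of the corresponding Gaussian sum. For Gaussian $V$ with $b$ rows, a singular value decomposition of $Y$ shows that $|(V\otimes I)Y|^2/|Y|^2$ is a convex combination of variables with law $\chi_b^2/b$. Therefore

$$
\mathbb E|(V\otimes I)Y|^{2p}\le|Y|^{2p}\prod_{i=0}^{p-1}(1+2i/b). \tag{6}
$$

The product is at most $e^{p^2/b}$, and it is at most $(2p)^p$ for a single row. Iterating proves (a).

For (b), the single-row case of (6) shows that $|(V\otimes I)Y|^2/|Y|^2$ is an average of independent subexponential variables with mean $1$ and absolute constants. Apply the scalar Bernstein inequality on a $1/4$-net of the unit sphere of the current subspace, which can be taken with at most $9^r$ points. Allow distortion $t/(d+1)$ in each of the first $d+1$ steps, and distortion $t$ in the last. ■

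The turning bands method (Matheron, 1973) writes an isotropic kernel as an average over projections to a lower dimension. The next lemma shows that polylogarithmically many dimensions also control high moments. It is a moment version of the subspace sampling phenomenon of Klartag and Regev (2011).

**Lemma 5** (Turning bands). *Let $f$ be a measurable function on the unit sphere of $\mathbb R^d$, with values in $[0,e^L]$ and mean at most $s$. Let $p\ge1$ be an integer, let $CpL^3\le q\le d$, and let $P$ be a uniformly random $q\times d$ matrix with orthonormal rows. The mean $F(P)$ of $f$ on the unit sphere of the row space of $P$ satisfies $\mathbb EF(P)^p\le(5s)^p$.*

*Proof.* Extend $f$ to be homogeneous of degree zero. For a $q\times d$ matrix $G$ of full rank, put $F(G)=\mathbb E_\xi f(G^\top\xi)$, with $\xi$ standard Gaussian in $\mathbb R^q$.

A standard Gaussian $G$ factors as $(GG^\top)^{1/2}P$. The first factor is independent of $P$, and its law is invariant under orthogonal conjugation. Hence $\mathbb E[F(G)\mid P]=F(P)$. By Jensen's inequality, it suffices to bound

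$$
\mathbb EF(G)^p=\mathbb E_{\xi_1,\dots,\xi_p}\,\mathbb E_G\prod_{j=1}^pf(G^\top\xi_j/|\xi_j|).
$$

Given the $\xi_j$, the arguments are standard Gaussian vectors with joint covariance $\Sigma\otimes I$, where $\Sigma$ is the Gram matrix of the $\xi_j/|\xi_j|$. The norm of $\Sigma$ is at most the squared condition number of $[\xi_1,\dots,\xi_p]$. By (F3) with $t=\sqrt{2pL}$, it is at most $1+1/L$, except with probability $2e^{-pL}$.

Since $f\le e^L$, the exceptional event contributes at most $2$. Off this event, (F2) bounds the inner expectation by $(es)^p$, because $f^{1+1/L}\le ef$. ■

The last tool passes from sparse vectors to all vectors. Column selection was used for a related reduction by Erdélyi et al. (2020). The determinantal identity below is from Dereziński et al. (2020), and the averaging step is Maurey's method, used similarly by Oliveira (2016).

**Lemma 6** (Sparse vectors suffice). *Let $M\succ0$ satisfy $s_\lambda(M)\le s$, with $s$ an integer. If a symmetric matrix $E$ satisfies $|u^\top Eu|\le t\,u^\top Mu$ for all $u$ with at most $4s$ nonzero entries, then $\pm E\preceq t(M+2\lambda I)$.*

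*Proof.* Write $|u|_M^2=u^\top Mu$. For a set of indices $S$, let $r_a$ be the residual of $e_a$ after $M$-orthogonal projection on the vectors supported in $S$. Then $\det M_{S\cup\{a\}}=|r_a|_M^2\det M_S$ for $a\notin S$.

Draw $S$ with probability proportional to $\lambda^{-|S|}\det M_S$. The normalizing constant is $\det(I+M/\lambda)$, and differentiating it in $\lambda$ gives $\mathbb E|S|=s_\lambda(M)$. The determinant identity gives $\mathbb E\sum_a|r_a|_M^2=\lambda\,\mathbb E|S|$. We can therefore fix $S$ with

$$
|S|+\lambda^{-1}\sum_a|r_a|_M^2\le2s .
$$

Write $u=u_0+\sum_au_ar_a$, with $u_0$ supported in $S$. Put $\tau=\sum_a|u_a|\,|r_a|_M$, so that $\tau^2\le2\lambda s|u|^2$. If $\tau=0$, then $u$ is sparse. Otherwise, let $Y$ equal $\tau\operatorname{sign}(u_a)\,r_a/|r_a|_M$ with probability $|u_a|\,|r_a|_M/\tau$. Let $u'$ be $u_0$ plus the average of $s$ independent copies of $Y$. Then

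$$
\mathbb Eu'=u,\qquad \mathbb E|u'|_M^2\le|u|_M^2+\tau^2/s\le|u|_M^2+2\lambda|u|^2 .
$$

For an independent copy $u''$, the supports of $u'$ and $u''$ together have at most $4s$ elements. Hence

$$
|u^\top Eu|=|\mathbb E\,u'^\top Eu''|\le t\,\mathbb E\big[|u'|_M|u''|_M\big]\le t\,(|u|_M^2+2\lambda|u|^2).\qquad■
$$

## Appendix C. Proofs

Complex features are split into their real and imaginary parts, which doubles their number and preserves all real quadratic forms.

**Proof of Theorem 1.** Put $r=8s$, $t=\epsilon/100$ and $\lambda_0=r\theta/t$.

*Step 1: rounding.* Round each coordinate toward zero, to a multiple of $\theta e^{-B}/\sqrt d$. The rounded points form a finite set $\mathcal X\subset\mathcal D$, and a volume comparison gives $|\mathcal X|\le(Ce^{2B}/\theta)^d\le e^{CdB}$. The function $\phi'$ of Lemma 1 is $2e^B$-Lipschitz, so rounding changes each of its matrix entries by at most $4\theta$. Thus (3) still holds when $K'$ is evaluated at the rounded points, as it will be from now on.

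*Step 2: one train for all short tuples.* Take $N=\lceil Cr^2dB/t^2\rceil$ independent trains $\Psi_i$ from Lemma 3, with $D=rR$, and put

$$
\Psi(x)=\bigoplus_{i,j}\sqrt{w_j/N}\;\Psi_i(t_jx).
$$

Fix a tuple $S\in\mathcal X^r$ and a radius $t_j$. Let $G_j$ and $G_{ij}$ be the matrices of $\Omega$ and of $\psi_i$ at the points $t_jS$. Join two of these points when their distance is less than $R$. Every connected component has diameter at most $D$, and $|\Omega|\le\theta$ between different components.

By Lemma 3(a), the block diagonal part of $G_{ij}$ with respect to these components is entrywise within $\theta$ of $G_j$. A positive semidefinite matrix with at most $r$ diagonal blocks is bounded by $r$ times its block diagonal part. Summing over $j$, we obtain, for every realization,

$$
0\preceq\sum_jw_jG_{ij}\preceq r(K'_S+r\theta I)\preceq rM_S,\qquad M_S:=K'_S+\lambda_0I .
$$

By Lemma 3(b), the expectation of this sum is within $r\theta=t\lambda_0$ of $K'_S$ in operator norm. Conjugate by $M_S^{-1/2}$ and apply (F1). The Gram matrix $K''_S$ of $\Psi$ then satisfies

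$$
\pm(K''_S-K'_S)\preceq2tM_S, \tag{7}
$$

except with probability $2r\exp(-cNt^2/r)$. There are at most $e^{CrdB}$ tuples, and $\log(1/\delta)\le B$. So (7) holds for all tuples with probability at least $1-\delta/2$.

*Step 3: compression.* The train $\Psi$ has size $W\le(sdB\Lambda/\epsilon)^C$. Draw $\Pi$ independently, with

$$
m=\lceil CrdB/t^2\rceil,\qquad b=d^2m,\qquad \kappa=rW,
$$

and let $z(x)$ be $\Pi\Psi$ evaluated at the rounded point. By (5), its cost is as claimed.

For each tuple $S$, the real span of $\{\Psi(x):x\in S\}$ meets the assumptions of Lemma 4(b). By a union bound, $\pm(\tilde K_S-K''_S)\preceq3tK''_S$ for all tuples, with probability at least $1-\delta/2$. Together with (7), this gives

$$
\pm(\tilde K_S-K'_S)\preceq6t\,(K'_S+\lambda_0I)\qquad\text{for all }S\in\mathcal X^r. \tag{8}
$$

*Step 4: all admissible data sets.* Assume (8), and take any admissible data set. By (3), the matrix $M=K'+\lambda_0I$ satisfies

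$$
s_\lambda(M)\le\tfrac54s+n(Cn\theta+\lambda_0)/\lambda\le2s .
$$

Since $r=4\cdot2s$, inequality (8) is the hypothesis of Lemma 6 for $E=\tilde K-K'$. Hence

$$
\pm(\tilde K-K')\preceq6t(M+2\lambda I)\preceq18t(K+\lambda I).
$$

Adding (3) proves (1). ■

**Proof of Theorem 2.** Put $p=6L$ and $q=\min\{d,\lceil CpL^3\rceil\}$, with $C$ as in Lemma 5. Let $\phi_q\in\Phi_q$ have the same Schoenberg measure as $\phi$. If $q=d$, set $P=I$ and use the given overhead. If $q<d$, draw $P$ as in Lemma 5 and use case (G) in dimension $q$, whose overhead is at most $e$.

Apply Lemmas 1 and 3 to $\phi_q$ in dimension $q$, with $D=R$. Draw $\Pi$ with one output row, $b=p(q+1)$ and $\kappa=2p$. With these independent ingredients, define the scalar feature

$$
\zeta(x)=\Pi\bigoplus_j\sqrt{w_j}\,\Psi(t_jPx).
$$

Since $q\le CL^4$, its cost is at most $(d+\Lambda^C)B^C$.

Fix an admissible data set. Let $K^P$, $K'$ and $K''$ be the matrices, at the points $Px_a$, of $\phi_q$, of $\phi_q'$ and of the direct sum above. Schoenberg's representation gives $\mathbb EK^P=K$. Put $\boldsymbol\zeta=(\zeta(x_a))_a$ and $y=(K+\lambda I)^{-1/2}\boldsymbol\zeta$. By Lemmas 1, 3(b) and 4,

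$$
\pm(\mathbb E\boldsymbol\zeta\boldsymbol\zeta^*-K)\preceq\tfrac\epsilon4K+Cn\theta I. \tag{9}
$$

We now bound $|y|^2$. With $\mathbf e(v)=(e^{\mathsf i\langle v,x_a\rangle})_a$, the function

$$
f(\omega)=\int\mathbf e(t\omega)^*(K+\lambda I)^{-1}\mathbf e(t\omega)\,\mu(dt)
$$

takes values in $[0,n/\lambda]$ and has spherical mean $s_\lambda(K)\le s$. Its mean on the sphere of the row space of $P$ is $F=\operatorname{tr}[(K+\lambda I)^{-1}K^P]$. Put $F''=\operatorname{tr}[(K+\lambda I)^{-1}K'']$. Each of the following events has probability at least $1-e^{-p}$.

- $F\le Cs$. This follows from Lemma 5 and Markov's inequality, and it is automatic if $q=d$.
- $F''\le2F+1$. By Lemma 3(b), all entries of $K''-K'$ are at most $\sqrt\theta$ in absolute value, except with probability $n^2\sqrt\theta$. Now apply (3) in dimension $q$.
- $|y|^2\le CpF''$. Given $P$ and $\Psi$, we have $y=\Pi Y$ for a $\mathbb C^n$-valued array with $|Y|^2=F''$. Apply Lemma 4(a) and Markov's inequality.

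So the event $\mathcal E=\{|y|^2\le CLs\}$ fails with probability at most $3e^{-6L}$.

By Lemma 3(a), the diagonal of $K''$ is at most $2$, so $F''\le2n/\lambda$ always. Lemma 4(a) then gives $\mathbb E|y|^4\le C(n/\lambda)^2$. By the Cauchy–Schwarz inequality,

$$
\big\|\mathbb E[yy^*\mathbf 1_{\mathcal E^c}]\big\|\le C(n/\lambda)e^{-3L}\le\epsilon/10 . \tag{10}
$$

Let $z=m^{-1/2}(\zeta_1,\dots,\zeta_m)$ consist of $m=\lceil C\epsilon^{-2}sL^2\rceil$ independent copies of $\zeta$. All the events $\mathcal E_i$ hold with probability at least $1-\delta/2$. By (F1), the average of the matrices $y_iy_i^*\mathbf 1_{\mathcal E_i}$ is within $\epsilon/4$ of its expectation with probability at least $1-\delta/2$. Combining this with (9) and (10) gives (1). ■

**Proof of Theorem 3.** A maximal $r_0$-separated subset of $\mathcal D$ has $N\ge(e^B/r_0)^d$ points, so $\log(N/s)\ge dB/2$. The kernel matrix $K_S$ of any $s$ of these points is within $1/10$ of the identity in operator norm.

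Repeat each of the $s$ points $g=\lfloor n/s\rfloor$ times. The resulting kernel matrix has rank $s$, so the data set is admissible. Test (1) on vectors that spread each coefficient equally over the $g$ copies. Since $\lambda/g\le1/10$, we get

$$
\pm(\tilde K_S-K_S)\preceq\tfrac1{10}\big(K_S+\tfrac1{10}I\big),
$$

and hence $\|\tilde K_S-I\|\le1/4$.

The $m\times N$ matrix of features thus has restricted isometry constant at most $1/4$ at order $s\ge2$. Every such matrix has $m\ge cs\log(N/s)$ (Foucart and Rauhut, 2013, Corollary 10.8). ■

**Proof of Theorem 4.** For a large integer $w$, let $p_1,\dots,p_{w^2}$ be the first $w^2$ primes, and put

$$
N=\binom{w^2}{w}\ge w^w,\qquad n=s=2^w,\qquad \lambda=1/N .
$$

Then $n/\lambda=N^{1+o(1)}$ and $s=N^{o(1)}$. For each $w$-element subset $S$ of $\{1,\dots,w^2\}$, let $\omega_S=2\pi\sum_{i\in S}1/p_i$. To a bit string $\beta=(\beta_S)\in\{0,1\}^N$, attach the kernel

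$$
\phi_\beta(r)=\frac1N\sum_S\cos(\beta_S\,\omega_S\,r).
$$

By the Chinese remainder theorem, there are integers $0\le r_i<\prod_jp_j$ that equal $\lfloor p_i/2\rfloor$ modulo $p_i$ and $0$ modulo the other primes. The quantity $|1-e^{\mathsf i\omega_{S'}r_i}|^2$ is zero if $i\notin S'$, and it is at least $3$ if $i\in S'$.

For a given $S$, take the $2^w$ points $x_T=\sum_{i\in T}r_i$, $T\subseteq S$, with coefficients $u_T=(-1)^{|T|}$. All points and frequencies are at most $\exp(O(w^2\log w))$, so the data set is admissible with some $B=O(L^2)$. Moreover,

$$
u^\top Ku=\frac1N\sum_{S'}\prod_{i\in S}\big|1-e^{\mathsf i\beta_{S'}\omega_{S'}r_i}\big|^2 .
$$

Only $S'=S$ can contribute. This value is $0$ if $\beta_S=0$, and it is at least $3^w/N$ if $\beta_S=1$.

Since $\lambda|u|^2=2^w/N$, inequality (1) implies that $\beta_S=1$ exactly when $u^\top\tilde Ku>2^w/(3N)$. Each bit can therefore be recovered from the stored string with probability at least $9/10$. For uniformly random $\beta$, Fano's inequality shows that the string has mutual information at least $1/2$ bit with each $\beta_S$. The bits are independent, so the string has at least $N/2$ bits. ■

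**Proof of Proposition 1.** For $\phi(r)=e^{-r^2/2}$, the measure $\mu$ is the law of $|Z|$, and

$$
\frac{d\mu_v}{d\mu}(t)=v^{-d}\exp\big(-t^2(v^{-2}-1)/2\big).
$$

For $|v-1|\le c\epsilon/(d+L)$ and $t^2\le C(d+L)$, this ratio is within $\epsilon/4$ of $1$. The remaining values of $t$ have mass at most $\theta$ under $\mu+\mu_v$, by Gaussian concentration. Stability is preserved by rescaling and by mixing. For the overhead, use (S) when $d\le L$ and (G) otherwise. ■

**Proof of Proposition 2.** Constants in this proof may depend on $\phi$. The density of $\mu_v$ with respect to $\mu$ is $v^{-a-1}F(t/v)/F(t)$. Let $U=C\epsilon^{-1/\nu}$, with $C$ large.

For $t\ge U$, the expansion of $F$ shows that this density is $v^{b-a-1}(1+O(U^{-\nu}))$. For $t\le U$, we have $F(t)\ge cU^{-b}$, so the Lipschitz property gives $|F(t/v)/F(t)-1|\le C\rho U^{1+b}$. With $\rho=c\epsilon U^{-1-b}$, the density is within $\epsilon/4$ of $1$ everywhere. ■

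**Proof of Proposition 3.** Let $\varphi$ be an exact feature map of the kernel. The posterior variance is

$$
v(x)=\min_uQ(u),\qquad Q(u)=\Big|\varphi(x)-\sum_au_a\varphi(x_a)\Big|^2+\lambda|u|^2 .
$$

The same formula with $z$ in place of $\varphi$ defines $\tilde Q$ and $\tilde v$. Since $|\varphi|=1$,

$$
v(x)=\lambda\Big\langle\varphi(x),\Big(\sum_a\varphi(x_a)\otimes\varphi(x_a)+\lambda I\Big)^{-1}\varphi(x)\Big\rangle\ge\frac{\lambda}{n+\lambda}\ge\frac\lambda{2n}.
$$

Add $2n$ copies of $x$ to the design. They form a block of rank one, so the statistical dimension increases by at most $1$. Apply (1) with coefficients $-u_a$ on the design and $1/(2n)$ on each copy. For every $u$, this gives

$$
|\tilde Q(u)-Q(u)|\le\epsilon\Big(Q(u)+\frac\lambda{2n}\Big)\le2\epsilon\,Q(u).
$$

Taking minima completes the proof. ■
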